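\documentclass[reprint,aps]{revtex4-1}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem*{theorem}{Theorem}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\DeclareMathOperator{\tr}{tr}

\def\cp{{\cal P}}
\def\cq{{\cal Q}}
\def\ch{{{\cal C}_H}}
\def\M{{\cal M}}
\def\N{{\cal N}}
\def\E{{\cal E}}
\def\T{{\cal T}}
\def\I{{\cal I}}
\def\rel{{\cal D}}
\def\one{\openone}
\def\bz{\mathbf z}
\def\bK{\mathbf K}
\def\bU{\mathbf U}
\def\br{\mathbf r}

\begin{document}

\title{The private, quantum and classical environment-assisted capacities of channel mixtures approximate every non-negative continuous function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When classical channels are mixed, the capacity is a convex function of the mixing probabilities. For quantum channels, convexity is known to fail for the private, quantum and classical environment-assisted capacities. We determine which functions do occur, up to an arbitrarily small uniform error. For each of the three capacities separately, every non-negative continuous function on a probability simplex is approximated by the capacity of the mixtures of suitable finite-dimensional channels. In the environment-assisted case the sender's dimension can be any $d\geq2$ such that the function is at most $\log d$, so the violation of convexity comes arbitrarily close to the largest possible value. The other dimensions are large and depend on the function and on the accuracy.
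\end{abstract}
\maketitle

\section{Introduction}

A transmission line often behaves in one of several ways, selected at random in every use. In Shannon's theory this uncertainty cannot help. The capacity is convex in the channel, so mixtures of poor channels are poor, and along a segment of channels the capacity cannot rise and then fall.

Quantum channels obey no such rule. Smith and Yard found two channels of zero quantum capacity $\cq$ with a mixture of positive quantum capacity~\cite{SmithYard}. Brand\~ao, Oppenheim and Strelchuk extended the effect to all mixing probabilities~\cite{BOS}. Starting from non-additivity results~\cite{LWZG,SmithSmolin,KMWY}, Elkouss and Strelchuk then proved that the private capacity $\cp$ and the classical environment-assisted capacity $\ch$ are non-convex as well~\cite{ES}. More recently, pairs of channels with exactly zero private capacity were found whose tensor product has positive private capacity~\cite{ZhuWang,GHE}.

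These results leave open whether some weaker rule replaces convexity. For channels $\N_1,\dots,\N_k$ with common input and output, and for $p$ in the simplex $\Delta_k$ of probability vectors, write
\begin{equation}
\N_p=\sum_{i=1}^kp_i\N_i .
\end{equation}
We call $p\mapsto\T(\N_p)$ the \emph{profile} of the capacity $\T$. The proofs of non-convexity cited above bound a profile from above at the vertices and from below in between. They do not tell us, for example, whether it can have many separate peaks. The following theorem answers this question by describing all profiles up to an arbitrarily small error (see Table~\ref{tab}).

\begin{theorem}
Let $k\geq2$, let $f:\Delta_k\to[0,\infty)$ be continuous and let $\epsilon>0$. For each of the following statements there is a family $\N_1,\dots,\N_k$ of finite-dimensional channels that satisfies it for all $p\in\Delta_k$.
\begin{enumerate}
\item[(a)] $|\cp(\N_p)-f(p)|\leq\epsilon$, and moreover $\cq(\N_p)\leq\epsilon$.
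\item[(b)] $|\cq(\N_p)-f(p)|\leq\epsilon$.
\item[(c)] $|\ch(\N_p)-f(p)|\leq\epsilon$. Here the channels have a second input for the helper, and the sender's dimension can be any prescribed $d\geq2$ with $\max f\leq\log d$.
\end{enumerate}
\end{theorem}

Profiles are always continuous and non-negative, and $\ch\leq\log d$ (Section~\ref{sec:tasks}). Hence no hypothesis on $f$ can be dropped, and the theorem identifies the uniform closure of the set of profiles of each capacity.

\begin{table}
\begin{center}
\begin{tabular}{c|c|c}
 & Non-convexity & Closure of the set of profiles\\
\hline
$\cp$ & \cite{ES} & all continuous $f\geq0$\\
$\cq$ & \cite{SmithYard,BOS} & all continuous $f\geq0$\\
$\ch$ & \cite{ES} & all continuous $0\leq f\leq\log d$
\end{tabular}
\caption{Earlier proofs of non-convexity, and the characterization obtained here. In the last row the sender's dimension is fixed to $d$. All other dimensions are finite but unrestricted.}
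\label{tab}
\end{center}
\end{table}

Any non-convex $f$ recovers the non-convexity of $\cp$ and $\ch$. With $k=2$ and $f=c\sin^2(\pi Np_1)$, a single pair of channels has a capacity that climbs from at most $\epsilon$ to at least $c-\epsilon$ and falls back, $N$ times in a row. For $\ch$ one may take $c=\log d$. The violation of convexity then approaches the logarithm of the sender's dimension, whereas the bounds of~\cite{ES} give at most one twelfth of it. Part (a) also shows that the behavior of $\cp$ need not be inherited from $\cq$, which supplies the lower bound in~\cite{ES}.

We build channels whose capacity is close to a Bernstein polynomial of $f$, and several of their components are known. Scrambling data with the outcome of a random measurement, which the receiver can learn through entanglement, is the principle of the retro-correctable and rocket channels~\cite{BDSS,LWZG,SmithSmolin}. Such measurements were studied as randomness extractors in~\cite{BFW}, and sampling a short key from a long one goes back to~\cite{NZ}. Obtaining privacy from a maximally mixed control system follows~\cite{HHHO,LLSS}.

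The main new step is a converse that is asymptotically tight at every $p$. It rests on a no-cloning inequality, Eq.~\eqref{eq:ekr}, which holds uniformly in the number of channel uses. This inequality is an operator analogue of the Erd\H{o}s--Ko--Rado theorem~\cite{EKR}, and the signed kernels in its proof are modeled on Friedgut's spectral method for intersecting families~\cite{Friedgut}. Related limits on recovery after erasure appear in~\cite{Alhejji,Castro}, and related techniques in the strong converses of~\cite{Kondra,BeigiTomamichel}.

\section{Communication tasks}
\label{sec:tasks}

All systems are finite-dimensional and logarithms are in base two. We write $|A|$ for the dimension of $A$, $\pi$ for a maximally mixed state and $\Phi$ for a maximally entangled one. The symbols $H$, $I$ and $\rel(\cdot\|\cdot)$ denote entropy, mutual information and relative entropy. A channel maps Alice's system $A$ to Bob's system $B$, and $E$ is the environment of an isometric dilation.

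The private capacity is~\cite{CWY,Devetak}
\begin{equation}
\cp(\N)=\sup_n\frac1n\sup\,[I(X;B^n)-I(X;E^n)],
\end{equation}
where the inner supremum runs over ensembles of inputs to $n$ uses, with classical label $X$.

The quantum capacity is~\cite{Devetak}
\begin{equation}
\cq(\N)=\sup_n\frac1n\sup\,I(R\rangle B^n),
\end{equation}
where $I(R\rangle B)=H(B)-H(RB)$ and the inner supremum runs over states of $A^n$ and a reference $R$. At any rate $\varrho<\cq(\N)$, half of a maximally entangled state can be transmitted with fidelity tending to one. By data processing and continuity of conditional entropy, there are then inputs with
\begin{equation}
\label{eq:code}
\log|R|\leq n\varrho,\qquad I(R\rangle B^n)\geq n\varrho-o(n).
\end{equation}

For environment assistance the channel has two inputs, $A$ and $A'$. A passive helper prepares $A'^n$ in a state that may be entangled across uses, but is in product with Alice's message and input. The optimal rate of classical communication is~\cite[Theorem 2]{KMWY}
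\begin{equation}
\ch(\N)=\sup_n\frac1n\sup\,I(X;B^n),
\end{equation}
with the inner supremum over Alice's ensemble and the helper's state. Data processing gives $\ch\leq\log|A|$. As in~\cite{ES}, a mixture is a convex combination of the two-input channels.

Leung and Smith~\cite{LeungSmith} proved that $\cp$ and $\cq$ are continuous in the channel. They also showed that changing a channel by $\theta\leq1$ in diamond norm changes the output entropy of $n$ uses, on any input, by at most $n(4\theta\log|B|+2H_2(\theta))$, where $H_2$ is the binary entropy. This makes $\ch$ continuous too.

We will use one standard consequence of no-cloning. Suppose that a channel is antidegradable, that is, it coincides with both marginals of a channel with two receivers. The same is then true of its tensor powers, and data processing and weak monotonicity give, for all inputs,
\begin{equation}
\label{eq:anti}
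I(X;B^n)\leq I(X;E^n),\qquad I(R\rangle B^n)\leq0 .
\end{equation}

\section{Private capacity}
\label{sec:private}

Fix $m\geq1$. Let $\I$ be the set of vectors $t$ of $k$ non-negative integers with sum $m$, and put $p^t=\prod_ip_i^{t_i}$. The Bernstein polynomial of $f$ is
\begin{equation}
b(p)=\sum_{t\in\I}c_tp^t,\qquad c_t=\frac{m!}{t_1!\cdots t_k!}\,f(t/m)\geq0 .
\end{equation}
It is the expectation of $f$ at the empirical distribution of $m$ samples from $p$. Thus $b\leq\max f$, and $b\to f$ uniformly as $m\to\infty$, by Chebyshev's inequality and uniform continuity. We set $F=1+\max f$.

To tell the monomials apart we introduce the weights
\begin{equation}
w_i=(m+1)^k+(m+1)^{i-1},\qquad W_t=w\cdot t .
\end{equation}
Every $W_t$ is smaller than $W_*=(m+1)^{k+1}$. For any vector $s$ of non-negative integers,
\begin{equation}
\label{eq:unique}
w\cdot s=W_t\quad\Longrightarrow\quad s=t .
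\end{equation}
Indeed, $w\cdot s<W_*$ forces $\sum_is_i\leq m$, and then $s_1,\dots,s_k$ are the $k$ lowest digits of $w\cdot s$ in base $m+1$.

Our channels are assembled from two devices. The first is the \emph{link channel} $\E_i$, which depends on a positive integer $L$ and on a number $0<\eta\leq1/(4m|\I|)$. Its input consists of registers, called links, labeled by triples $(i',j,t)$ with $1\leq i'\leq k$, $1\leq j\leq m$ and $t\in\I$. Such a link has type $i'$ and weight $w_{i'}$, and it holds $w_{i'}L$ qubits. The channel acts in two steps.
\begin{enumerate}
\item Each link is independently replaced by $\pi$ with probability $\eta$. Bob is not told which ones.
\item At most one link is delivered to Bob, together with its label $\omega$. Each link of type $i$ is the delivered one with probability $\eta^{w_i}$. With the remaining probability he gets only the label $\omega=0$.
\end{enumerate}
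In the mixture $\E_p$, the label of a link $\ell$ of type $i$ and the label $0$ have probabilities
\begin{equation}
\label{eq:mu}
\mu_\ell=p_i\eta^{w_i},\qquad \mu_0\geq1-m|\I|\eta\geq\tfrac34 .
\end{equation}
The channel $\E_p$ is antidegradable: double the delivery probabilities, and let a fair coin decide which of two receivers gets the link, while the other gets the label $0$.

The second device is a \emph{key source}. It is specified by a finite abelian group $G$, a positive integer $M$ and an input system $S$, the shield, whose dimension is a multiple of $|G|^M$. It draws a unitary $U$ from a finitely supported unitary 2-design, which exists in every dimension by Carath\'eodory's theorem. It then measures $S$ with the projectors
\begin{equation}
\Pi_{U,K}=U^\dagger(\proj K\otimes\one)U,\qquad K\in G^M .
\end{equation}
Finally it draws $r\in\{1,\dots,M\}$ uniformly. The \emph{key} is the component $z=K_r$. Bob receives only the \emph{seed} $(U,r)$.

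We now fix the parameters. Put
\begin{equation}
\kappa_t=\lfloor c_t\eta^{-W_t}\rfloor+1,\quad \kappa=\sum_{t\in\I}\kappa_t,\quad M=\lceil\kappa/\eta\rceil ,
\end{equation}
and take $L$ so large that
\begin{equation}
\label{eq:L}
2^{M\kappa-L}\eta^{-W_*}\leq(\eta/\kappa)^2 .
\end{equation}
For each $t$ we use two sources with group $\mathbb Z_2^{\kappa_t}$ and this value of $M$. The \emph{tuned} source has a shield of $W_tL$ qubits, and the \emph{sealed} source has a shield of $W_*L$ qubits. Constants implied by $O(\cdot)$ depend only on $k$, $m$ and $f$, and in particular not on $p$ or on the number of uses.

The reason for these choices is as follows. To learn a key, Bob needs links whose total size is at least that of the shield. For small $\eta$ the dominant contribution comes from sets of links of exactly that size. By~\eqref{eq:unique}, such a set for the tuned source arrives with probability $\eta^{W_t}p^t$. This key is therefore worth about $c_tp^t$ bits to him, and the sealed key almost nothing.

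To state this precisely, take $n$ uses of $\E_p$. Attach to each use the tuned sources for all $t$, or the sealed sources for all $t$, or both. Let the links, the shields and a further system $J$ with $\log|J|\leq n(\kappa+F)$ be in an arbitrary joint state. Let $V$ consist of the output $O$ of $\E_p^{\otimes n}$ and all the seeds. Denote the string of all keys by $\bz$ and its length in bits by $|\bz|$. The deficit
\begin{equation}
\Gamma=|\bz|-H(\bz|VJ)=\rel(\rho^{\bz VJ}\|\pi\otimes\rho^{VJ})
\end{equation}
satisfies
\begin{align}
\Gamma&\leq n\,(b(p)+O(\eta))&&\text{in all three cases,}\label{eq:upper}\\
\Gamma&\leq n\,O(\eta)&&\text{for sealed sources only.}\label{eq:sealed}
\end{align}
Conversely, for $n=m$ and tuned sources only, there is a pure state $\Psi$ of the shields and links for which
\begin{equation}
\label{eq:lower}
m\kappa-H(\bz|V)\geq m\,(b(p)-O(\eta)).
\end{equation}
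These three estimates are proved in the Supplemental Material.

We can now define $\N_i$. Its input consists of the links and, for every $t\in\I$, a data register $D_t$ of $\kappa_t$ qubits, a tuned shield and a sealed shield. The channel applies $\E_i$ to the links and generates the tuned keys $z_t$ and the sealed keys $z'_t$. It applies to $D_t$ the phase flips $\mathsf Z(z_t')$ and then the bit flips $\mathsf X(z_t)$. Bob receives the data registers, the seeds and the output of $\E_i$. Only the link channel depends on $i$, so $\N_p$ is the tensor product of $\E_p$ with a fixed channel. We claim that
\begin{equation}
\label{eq:targetP}
\cp(\N_p)=b(p)+O(\eta).
\end{equation}

For the converse, take any ensemble for $n$ uses and let $D$ collect all the data registers. Fix a label $x$ and apply~\eqref{eq:upper} with $J$ equal to the data before the flips. Independent uniform keys would produce the output $\pi^D\otimes\rho^V$. Monotonicity of the relative entropy therefore shows that the actual output satisfies
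\begin{equation}
n\kappa-H(D|V,X=x)\leq n\,(b(p)+O(\eta)).
\end{equation}
Since $H(D|V)\leq n\kappa$, the right-hand side also bounds $I(X;D|V)$. The seeds are independent of $XO$, and $E^n$ contains the environment of $\E_p^{\otimes n}$. So \eqref{eq:anti} gives $I(X;V)=I(X;O)\leq I(X;E^n)$, and hence
\begin{equation}
\label{eq:convP}
I(X;DV)-I(X;E^n)\leq n\,(b(p)+O(\eta)).
\end{equation}

For achievability take $m$ uses. Alice writes a uniform string $x$ of $m\kappa$ bits in the computational basis of $D$. She puts the sealed shields in the state $\pi$, and the tuned shields and links in the state $\Psi$. Let $\bz$ denote the tuned keys and $\bz'$ the sealed ones. Bob reads $x+\bz$, and the sealed seeds are independent of everything else he holds and of $\bz$. By~\eqref{eq:lower},
\begin{equation}
\label{eq:achP}
I(X;DV)=m\kappa-H(\bz|V)\geq m\,(b(p)-O(\eta)).
\end{equation}

The environment learns nothing about $x$. For fixed seeds, let $\Pi_\bz$ and $\Pi'_{\bz'}$ be the projectors on the shields that correspond to given values of the keys. A dilation applies the unitary $\sum_{\bz'}\Pi'_{\bz'}\otimes\mathsf Z(\bz')$ and then $\sum_{\bz}\Pi_{\bz}\otimes\mathsf X(\bz)$. It gives the environment the shields, a copy of the seeds and the environment of the link channels. On the data $\ket x$, the first unitary acts as $\sum_{\bz'}(-1)^{x\cdot\bz'}\Pi'_{\bz'}$ on the sealed shields, which leaves $\pi$ unchanged. After the second unitary, tracing out $D$ leaves the shields and links in the state
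\begin{equation}
\pi\otimes\sum_\bz\Pi_\bz\Psi\Pi_\bz .
\end{equation}
This state does not depend on $x$, so $I(X;E^m)=0$.

The bounds~\eqref{eq:convP} and~\eqref{eq:achP} now give~\eqref{eq:targetP}. Choosing first $m$ large and then $\eta$ small proves the statement about $\cp$ in part (a). The statement about $\cq$ is proved at the end of the next section.

\section{Quantum capacity}
\label{sec:quantum}

Keep the same parameters, and define $\M_i$ like $\N_i$ with two changes. There are no sealed sources, and the only operation on $D_t$ is the phase flip $\mathsf Z(z_t)$, controlled by the tuned key. We claim that, for small $\eta$,
\begin{equation}
\label{eq:targetQ}
\cq(\M_p)=b(p)+O(\eta).
\end{equation}

Consider any input to $n$ uses with a reference satisfying $\log|R|\leq nF$. Let $\tau^{RDV}$ be the output, and let $\bar\tau$ be the result of dephasing $D$ in the computational basis. Independent uniform keys would produce exactly $\bar\tau$, and $\rel(\tau\|\bar\tau)=H(\bar\tau)-H(\tau)$. With $J=RD$, monotonicity gives
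\begin{equation}
\label{eq:deph}
0\leq H(RDV)_{\bar\tau}-H(RDV)_\tau\leq\Gamma .
\end{equation}
Dephasing cannot lower $H(DV)$ either. Moreover, $\bar\tau$ is the output of an antidegradable channel, because the seeds and the dephased data can be copied. Hence
\begin{equation}
\label{eq:convQ}
I(R\rangle DV)_\tau\leq I(R\rangle DV)_{\bar\tau}+\Gamma\leq\Gamma .
\end{equation}
By~\eqref{eq:code} and~\eqref{eq:upper}, every rate $\varrho<\min\{\cq(\M_p),F\}$ is at most $b(p)+O(\eta)$. For small $\eta$ this bound is smaller than $F$, so it bounds $\cq(\M_p)$ itself.

For achievability, send $\Phi^{RD}\otimes\Psi$ through $m$ uses. Different keys turn $\Phi$ into orthogonal maximally entangled states. Thus $H(RDV)=H(\bz V)$ and $H(DV)=m\kappa+H(V)$, so that
\begin{equation}
I(R\rangle DV)=m\kappa-H(\bz|V).
\end{equation}
Together with~\eqref{eq:lower}, this proves~\eqref{eq:targetQ} and part (b).

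The same converse completes part (a). Bit flips and phase flips commute as channels. So, for each value of the tuned seeds of $\N_p^{\otimes n}$, we may regard the bit flips as part of the preparation of the input. What remains are phase flips controlled by sealed keys, and~\eqref{eq:convQ} holds with $\Gamma$ bounded by~\eqref{eq:sealed}. Bob knows the tuned seeds, so the coherent information is the average over their values. As before, \eqref{eq:code} then yields $\cq(\N_p)=O(\eta)$.

\section{Classical environment-assisted capacity}

Alice now has a single $d$-level input, and $f\leq\log d$. We encrypt her symbol with one more key and give the channel $\M_p$ to the helper. Its quantum capacity will determine the fraction of symbols that Bob can decrypt.

Fix an integer $\nu\geq1$ and carry out the construction of Section~\ref{sec:quantum} for the function $\nu^2f$. Choose $m$ and then $\eta$ so that $4\eta\leq1/\nu$ and, for all $p$, \eqref{eq:targetQ} and~\eqref{eq:upper} give
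\begin{equation}
\label{eq:inner}
\cq(\M_p)\geq\nu^2f(p)-1,\qquad\Gamma\leq n\,(\nu^2f(p)+1).
\end{equation}
Add an \emph{outer} key source with group $\mathbb Z_d$, with $\nu^2$ in place of $M$, and with a shield of dimension $d^{\nu^2+\nu}$. The helper controls this shield and the whole input of $\M_i$. In this section $\N_i$ is the channel that measures Alice's input in the computational basis and adds the outer key to the outcome modulo $d$. Bob receives the sum, the outer seed and the output of $\M_i$. We claim that
\begin{equation}
\label{eq:targetH}
-\frac{\log d+2}{\nu}\leq\ch(\N_p)-f(p)\leq\delta_0\log d+\frac3{\nu^2},
\end{equation}
where $\delta_0=1/\nu+d^{-\nu/2}$.

For the converse, fix the helper's state for $n$ uses. Let $\bU,\bK,\br,\bz_0$ be the unitaries, outcomes, indices and keys of the outer sources. Let $\tau$ be their joint state with the output $DV$ of $\M_p^{\otimes n}$, and let $\bar\tau$ be its dephased version. All these systems are independent of Alice's message and symbols. The $n$ sums have entropy at most $n\log d$, and given her symbols they are equivalent to $\bz_0$. Therefore
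\begin{equation}
\label{eq:H1}
I(X;B^n)\leq n\log d-H(\bz_0|\br\bU DV)_\tau .
\end{equation}

Write $H(\bK|\bU DV)$ as $H(\bK|\bU)+H(DV|\bK\bU)-H(DV|\bU)$. Dephasing leaves the first entropy unchanged and cannot lower the third. To the second we apply~\eqref{eq:deph} and~\eqref{eq:inner}, with trivial $R$, for each value of $(\bK,\bU)$. This gives
\begin{equation}
\label{eq:H2}
H(\bK|\bU DV)_\tau\geq H(\bK|\bU DV)_{\bar\tau}-n(\nu^2f(p)+1).
\end{equation}
In $\bar\tau$ the register $D$ is just the outcome of a measurement of the input data, and the seeds in $V$ are independent of $\bK\bU DO$. The links alone reveal little about $\bK$. Indeed, Eq.~\eqref{eq:chain} of the Supplemental Material, with $W=1$ in~\eqref{eq:delta}, gives
\begin{equation}
\label{eq:H3}
H(\bK|\bU DV)_{\bar\tau}\geq n\,[(1-\delta_0)\nu^2\log d-2].
\end{equation}
Finally, the sampling bound~\eqref{eq:sample} gives
\begin{equation}
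\label{eq:H4}
H(\bz_0|\br\bU DV)_\tau\geq\nu^{-2}H(\bK|\bU DV)_\tau .
\end{equation}
Combining~\eqref{eq:H1}--\eqref{eq:H4} proves the upper bound in~\eqref{eq:targetH}.

The lower bound is trivial unless $\varrho=\nu^2f(p)-2$ is positive. In that case $\varrho<\cq(\M_p)$. The helper uses
\begin{equation}
n'=\left\lfloor\frac{n\varrho}{(\nu^2+\nu)\log d}\right\rfloor\leq n
\end{equation}
of the outer shields as the reference of an entanglement transmission code for $\M_p^{\otimes n}$. Bob decodes, and then measures with the transposes of the projectors $\Pi_{U,K}$. His decoder commutes with the measurements on the shields, so he obtains all $n'$ keys with probability tending to one. He can then read $n'$ of Alice's symbols, and
\begin{equation}
\ch(\N_p)\geq\frac{\nu^2f(p)-2}{\nu^2+\nu}\geq f(p)-\frac{\log d+2}{\nu}.
\end{equation}
Taking $\nu$ large in~\eqref{eq:targetH} proves part (c).

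\section{Discussion}

In the absence of a bound on dimensions, the values of $\cp$, $\cq$ or $\ch$ at finitely many mixtures of the same channels can be prescribed independently, to any accuracy. No weakened form of convexity, such as quasi-convexity or a bound on the number of peaks, holds for these capacities. The conclusion is the same for flagged mixtures, as used in~\cite{SmithYard,ES}. A delivered link reveals the index $i$ through its type, and when no link is delivered Bob can sample $i$ from its conditional distribution. Our flagged and unflagged mixtures therefore simulate each other by processing of the output.

The theorem has three limitations. First, it is approximate: where $f$ vanishes we obtain capacity at most $\epsilon$, in contrast with the exact zeros of~\cite{SmithYard,ZhuWang,GHE}. It would be interesting to know which subsets of a segment can be the exact zero set of a profile. Second, the dimensions are very large. The violation for $\cp$ in~\cite{ES} is a constant fraction of the logarithm of the input dimension, and we do not improve that fraction. Third, the capacities are treated separately, apart from the bound on $\cq$ in part (a). One may ask whether every continuous pair $0\leq f\leq g$ can be approximated by $\cq$ and $\cp$ simultaneously.

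The construction says nothing about the unassisted classical capacity, because the links carry a large amount of classical information when Alice controls them.

\begin{thebibliography}{99}
\bibitem{SmithYard} G. Smith and J. Yard, Science \textbf{321}, 1812 (2008).
\bibitem{BOS} F. G. S. L. Brand\~ao, J. Oppenheim, and S. Strelchuk, Phys. Rev. Lett. \textbf{108}, 040501 (2012).
\bibitem{LWZG} K. Li, A. Winter, X. Zou, and G. Guo, Phys. Rev. Lett. \textbf{103}, 120501 (2009).
\bibitem{SmithSmolin} G. Smith and J. A. Smolin, Phys. Rev. Lett. \textbf{103}, 120503 (2009).
\bibitem{KMWY} S. Karumanchi, S. Mancini, A. Winter, and D. Yang, \emph{Classical capacities of quantum channels with environment assistance}, arXiv:1602.02036.
\bibitem{ES} D. Elkouss and S. Strelchuk, \emph{Non-convexity of private capacity and classical environment-assisted capacity of a quantum channel}, arXiv:1604.07974.
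\bibitem{ZhuWang} C. Zhu and X. Wang, \emph{Private communication via zero-private-capacity quantum channels}, arXiv:2609.10520.
\bibitem{GHE} Uthirakalyani G, P. Halder, and D. Elkouss, \emph{Private communication from Pauli channels with no privacy}, arXiv:2609.20133.
\bibitem{BDSS} C. H. Bennett, I. Devetak, P. W. Shor, and J. A. Smolin, Phys. Rev. Lett. \textbf{96}, 150502 (2006).
\bibitem{BFW} M. Berta, O. Fawzi, and S. Wehner, \emph{Quantum to classical randomness extractors}, arXiv:1111.2026.
\bibitem{NZ} N. Nisan and D. Zuckerman, J. Comput. Syst. Sci. \textbf{52}, 43 (1996).
\bibitem{HHHO} K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim, Phys. Rev. Lett. \textbf{94}, 160502 (2005).
\bibitem{LLSS} D. Leung, K. Li, G. Smith, and J. A. Smolin, Phys. Rev. Lett. \textbf{113}, 030502 (2014).
\bibitem{EKR} P. Erd\H{o}s, C. Ko, and R. Rado, Quart. J. Math. \textbf{12}, 313 (1961).
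\bibitem{Friedgut} E. Friedgut, Combinatorica \textbf{28}, 503 (2008).
\bibitem{Alhejji} M. A. Alhejji, N. Lordi, O. Baraskar, A. Shlosberg, and E. Knill, \emph{Constraints on recovering quantum information after erasure}, arXiv:2607.17319.
\bibitem{Castro} C. Castro-Landolt, R. G. Ahmed, and G. Smith, \emph{Optimal fidelity over zero-capacity erasure channels}, arXiv:2611.30902.
\bibitem{Kondra} T. V. Kondra, R. Brinster, H. Kampermann, D. Bru{\ss}, and N. Wyderka, \emph{Sharp quantum capacity thresholds: exponential strong converses for degradable and antidegradable channels}, arXiv:2608.01308.
\bibitem{BeigiTomamichel} S. Beigi and M. Tomamichel, \emph{Strong converses for quantum channel capacities from blowing-up lemmata}, arXiv:2609.11771.
\bibitem{CWY} N. Cai, A. Winter, and R. W. Yeung, Probl. Inf. Transm. \textbf{40}, 318 (2004).
\bibitem{Devetak} I. Devetak, IEEE Trans. Inf. Theory \textbf{51}, 44 (2005).
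\bibitem{LeungSmith} D. Leung and G. Smith, Commun. Math. Phys. \textbf{292}, 201 (2009).
\bibitem{Winter} A. Winter, Commun. Math. Phys. \textbf{347}, 291 (2016).
\end{thebibliography}

\appendix
\onecolumngrid

\begin{center}{\large\textbf{Supplemental Material}}\end{center}

\section{Justification of \eqref{eq:upper}, \eqref{eq:sealed} and \eqref{eq:lower}.}

The upper bounds come from an estimate for a single key source with arbitrary parameters $(G,M,S)$, where $|G|\geq2$. For any integer $W\geq1$ put
\begin{equation}
\label{eq:delta}
h_W=\max\Big\{(\eta/\mu_0)^W\max_{s:\,w\cdot s=W}p^s,\ (4\eta)^{W+1}\Big\},\qquad
\delta=h_W+\sqrt{\frac{|G|^M}{|S|}\Big(\frac{2^L}{\eta}\Big)^{W-1}} .
\end{equation}
Here $s$ ranges over vectors of non-negative integers, and an empty maximum is zero. By~\eqref{eq:mu} and~\eqref{eq:unique},
\begin{equation}
\label{eq:h}
h_W\leq(4\eta)^W,\qquad h_{W_t}\leq\eta^{W_t}\big(p^t+O(\eta)\big).
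\end{equation}
Appendix~\ref{ap:single} shows that, for every $n$ and every joint state of $S$ and the links of $n$ uses,
\begin{equation}
\label{eq:single}
H(K|UO)\geq(1-\delta)M\log|G|-2 .
\end{equation}

Now take several sources $q=1,2,\dots$ with a common value of $M$. Denote their groups by $G_q$, their outcomes by $K^q$, their keys by $z_q$ and their constants~\eqref{eq:delta} by $\delta_q$. Bold letters collect the variables of all sources. Let $Y$ be the outcome of a fixed measurement, possibly trivial, on systems other than these shields and the links. Conditioned on $Y$, on $K^{<q}$ and on all unitaries except the $q$-th, the $q$-th shield and the links are in some state to which~\eqref{eq:single} applies. The chain rule gives
\begin{equation}
\label{eq:chain}
H(\bK|\bU OY)\geq\sum_q\big[(1-\delta_q)M\log|G_q|-2\big].
\end{equation}

Next, let $J'$ be any system such that $\br$ is independent of $\bK J'$. The keys $z_{<q}$ are functions of $K^{<q}$ and $\br$. The chain rule, data processing and subadditivity of conditional entropy give
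\begin{equation}
\label{eq:sample}
H(\bz|\br J')\geq\sum_qH(z_q|K^{<q}\br J')
=\frac1M\sum_q\sum_{r=1}^MH(K^q_r|K^{<q}J')\geq\frac1MH(\bK|J').
\end{equation}
Take $J'=\bU OJ$, and use $I(\bK;J|\bU O)\leq2\log|J|$ together with~\eqref{eq:chain}. We obtain
\begin{equation}
\label{eq:general}
\Gamma\leq\sum_q\Big(\delta_q\log|G_q|+\frac2M\Big)+\frac{2\log|J|}{M}.
\end{equation}

In the setting of Section~\ref{sec:private} there are at most $2n|\I|\leq2n\kappa$ sources, and $\log|J|\leq n(\kappa+F)$. Since $M\geq\kappa/\eta$, the terms of~\eqref{eq:general} containing $1/M$ add up to $nO(\eta)$. Choose $W=W_t$ for a tuned source and $W=W_*$ for a sealed one. In both cases $|S|=2^{WL}$, so~\eqref{eq:L} gives $\delta\leq h_W+\eta/\kappa$. The definition of $\kappa_t$ gives
\begin{equation}
\label{eq:kappa}
c_t\leq\eta^{W_t}\kappa_t\leq c_t+\eta .
\end{equation}
By~\eqref{eq:h} and $W_*\geq W_t+1$, the remaining contributions of the tuned and the sealed sources, per use, are respectively at most
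\begin{equation}
\eta+\sum_t\kappa_t\eta^{W_t}\big(p^t+O(\eta)\big)=b(p)+O(\eta),\qquad
\eta+\sum_t\kappa_t(4\eta)^{W_*}=O(\eta).
\end{equation}
This proves~\eqref{eq:upper} and~\eqref{eq:sealed}.

It remains to construct $\Psi$. For each $t$ fix a sequence $i_1,\dots,i_m$ in which every $i$ occurs $t_i$ times. Maximally entangle the tuned shield with index $t$ in use $j$ with the following $m$ links: the link $(i_{j'},j,t)$ of use $j'$, for $j'=1,\dots,m$. Together they hold $W_tL$ qubits, as required. Different shields use different links. Put the remaining links in a fixed pure state.

The $m$ links of a shield belong to different uses, so all of them are delivered with probability $u_t=\eta^{W_t}p^t$, and Bob knows when this happens. Given this event, with probability at least $1-m\eta$ none of them was replaced by noise. In that case a measurement with the projectors $\Pi_{U,K}^T$ reproduces $K$. By Fano's inequality, the key $z$ of this source satisfies
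\begin{equation}
H(z|V)\leq(1-u_t)\kappa_t+u_t(1+m\eta\kappa_t)\leq\kappa_t-c_tp^t+O(\eta),
\end{equation}
where we used~\eqref{eq:kappa} and $u_t\leq\eta$. Summing over $j$ and $t$ gives~\eqref{eq:lower}.

\section{Justification of \eqref{eq:single}.}
\label{ap:single}

Let $\Omega$ consist of $0$ and the labels of the links in one use. A delivery pattern $\omega\in\Omega^n$ has probability $\mu(\omega)=\prod_j\mu_{\omega_j}$. Let $\sigma$ be the state of $S$ and all the links after the noise step of $\E_p^{\otimes n}$ and before delivery.

We use the following no-cloning inequality, proved in Appendix~\ref{ap:ekr}. Suppose that, for each $\omega$, the operator $P_\omega$ acts only on $S$ and on the links delivered in $\omega$, and that
\begin{equation}
\label{eq:hyp}
0\leq P_\omega\leq\one,\qquad\tr_SP_\omega^2\leq\xi\one .
\end{equation}
Then, for all integers $n,W\geq1$,
\begin{equation}
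\label{eq:ekr}
a:=\sum_\omega\mu(\omega)\tr(\sigma P_\omega)\leq h_W+\sqrt{\xi\,(2^L/\eta)^{W-1}} .
\end{equation}

Put $N=|G|^M$ and $\theta=\frac12\|\rho^{KUO}-\pi^K\otimes\rho^{UO}\|_1$. The variables $K$, $U$ and $\omega$ are classical, so an optimal test consists of operators $0\leq T_{K,U,\omega}\leq\one$ on the delivered links. Hence
\begin{equation}
\theta=\sum_\omega\mu(\omega)\tr(\sigma Y_\omega),\qquad
Y_\omega=\mathbb E_U\sum_K\big(\Pi_{U,K}-\one/N\big)\otimes T_{K,U,\omega}.
\end{equation}
The operator $Y_\omega$ is Hermitian, and $Y_\omega\leq\mathbb E_U\sum_K\Pi_{U,K}\otimes T_{K,U,\omega}\leq\one$.

Let $\{\Lambda_x\}$ be a Hilbert--Schmidt orthonormal basis of the traceless Hermitian operators on $S$. Expand $\Pi_{U,K}-\one/N=\sum_x\varphi_x(U,K)\Lambda_x$, with real coefficients. The unitary group acts irreducibly on the traceless operators, so the 2-design property and Schur's lemma give
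\begin{equation}
\mathbb E_U\sum_K\varphi_x\varphi_y=\gamma\,\delta_{xy},\qquad
\gamma=\frac{\sum_K\tr(\Pi_{U,K}-\one/N)^2}{|S|^2-1}=\frac{|S|(1-1/N)}{|S|^2-1}\leq\frac1{|S|}.
\end{equation}
The last step uses $N\leq|S|$. For any unit vector $\phi$ of the links, Bessel's inequality for the orthogonal functions $\varphi_x$ yields
\begin{equation}
\bra\phi\tr_SY_\omega^2\ket\phi=\sum_x\Big\|\mathbb E_U\sum_K\varphi_x(U,K)\,T_{K,U,\omega}\phi\Big\|^2
\leq\gamma\,\mathbb E_U\sum_K\|T_{K,U,\omega}\phi\|^2\leq\frac N{|S|}.
\end{equation}
Let $P_\omega$ be the positive part of $Y_\omega$. It acts on the same systems, and it satisfies $Y_\omega\leq P_\omega\leq\one$ and $P_\omega^2\leq Y_\omega^2$. So~\eqref{eq:hyp} holds with $\xi=N/|S|$, and~\eqref{eq:ekr} gives $\theta\leq\delta$.

Finally we use Winter's continuity bound~\cite[Lemma 2]{Winter}. If two states are classical on an $N$-valued system $K$ and have trace distance $\theta$, then their entropies of $K$ conditioned on the rest differ by at most
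\begin{equation}
\theta\log N+(1+\theta)H_2\Big(\frac\theta{1+\theta}\Big)\leq\theta\log N+2 .
\end{equation}
For $\pi^K\otimes\rho^{UO}$ this conditional entropy is $\log N$, and~\eqref{eq:single} follows.

\section{Justification of \eqref{eq:ekr}.}
\label{ap:ekr}

We bound $a^2$ by a sum over sets of links that two delivery patterns may share. Heavy sets contribute little because they are unlikely. Light sets contribute little because two receivers who share only those links cannot both be strongly entangled with $S$.

Identify $\alpha\in\Omega^n$ with the set of links $\{(j,\alpha_j):\alpha_j\neq0\}$. Write $|\alpha|$ for its size and $w(\alpha)\geq|\alpha|$ for its total weight. If it contains $s_i$ links of type $i$, put
\begin{equation}
\lambda_\alpha=\prod_{j:\,\alpha_j\neq0}\mu_{\alpha_j}=\eta^{w(\alpha)}p^s .
\end{equation}
In $\mathbb R^\Omega$, with standard basis $e_0,e_\ell$, define $v_0=\mu$ and $v_\ell=\sqrt{\mu_\ell}\,(e_\ell-e_0)$. Let $\sigma'=\tr_S\sigma$ and set
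\begin{equation}
\hat P_\alpha=\sum_\omega\Big(\prod_{j=1}^nv_{\alpha_j}(\omega_j)\Big)P_\omega,\qquad
q_\alpha=\tr(\sigma\hat P_\alpha^2),\qquad
q'_\alpha=\tr\big[(\one^S\otimes\sigma')\hat P_\alpha^2\big].
\end{equation}
The operators $\hat P_\alpha$ are Hermitian, so $q_\alpha,q'_\alpha\geq0$. Since $a=\tr(\sigma\hat P_\emptyset)$, we have $a^2\leq q_\emptyset$.

For a real function $u$ on $\Omega$, the variance under $\mu$ is
\begin{equation}
\tfrac12\sum_{x,y\in\Omega}\mu_x\mu_y(u_x-u_y)^2\geq\mu_0\sum_{\ell\neq0}\mu_\ell(u_\ell-u_0)^2 .
\end{equation}
In matrix form this reads $v_0v_0^T+\mu_0\sum_{\ell\neq0}v_\ell v_\ell^T\leq\mathrm{diag}(\mu)$. Both sides are positive semidefinite, so the inequality survives taking $n$-th tensor powers. Pair the result with the positive semidefinite matrices $\tr(\sigma P_\omega P_{\omega'})$ and $\tr[(\one\otimes\sigma')P_\omega P_{\omega'}]$. By~\eqref{eq:hyp},
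\begin{equation}
\label{eq:bessel}
\sum_\alpha\mu_0^{|\alpha|}q_\alpha\leq\sum_\omega\mu(\omega)\tr(\sigma P_\omega^2)\leq a,\qquad
\sum_\alpha\mu_0^{|\alpha|}q'_\alpha\leq\sum_\omega\mu(\omega)\tr(\sigma'\tr_SP_\omega^2)\leq\xi .
\end{equation}
For $\beta\in\Omega^n$ define
\begin{equation}
g_\beta=\sum_{\alpha\supseteq\beta}(-1)^{|\alpha|-|\beta|}\lambda_\alpha q_\alpha .
\end{equation}
The alternating sum over the subsets of a non-empty set vanishes, so $\sum_\beta g_\beta=q_\emptyset$. We split this sum according to the weight of $\beta$.

\emph{Heavy sets.} We have
\begin{equation}
\sum_{w(\beta)\geq W}g_\beta=\sum_\alpha N_\alpha\lambda_\alpha q_\alpha,\qquad
N_\alpha=\sum_{\beta\subseteq\alpha,\ w(\beta)\geq W}(-1)^{|\alpha|-|\beta|}.
\end{equation}
If $w(\alpha)<W$, then $N_\alpha=0$. If $w(\alpha)=W$, then $N_\alpha=1$ and $\lambda_\alpha\mu_0^{-|\alpha|}\leq(\eta/\mu_0)^Wp^s$ with $w\cdot s=W$. If $w(\alpha)>W$, then $|N_\alpha|\leq2^{|\alpha|}$, and since $\mu_0\geq1/2$ and $4\eta\leq1$,
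\begin{equation}
|N_\alpha|\lambda_\alpha\mu_0^{-|\alpha|}\leq4^{|\alpha|}\eta^{w(\alpha)}\leq(4\eta)^{W+1}.
\end{equation}
In every case $N_\alpha\lambda_\alpha\leq h_W\mu_0^{|\alpha|}$. The first inequality in~\eqref{eq:bessel} now gives
\begin{equation}
\label{eq:heavy}
\sum_{w(\beta)\geq W}g_\beta\leq h_Wa .
\end{equation}

\emph{Light sets.} Fix $\beta$ with $w(\beta)\leq W-1$. Expanding the squares $\hat P_\alpha^2$ gives
\begin{equation}
\label{eq:kernel}
g_\beta=\sum_{\omega,\omega'}\Big(\prod_{j=1}^nC_j(\omega_j,\omega'_j)\Big)\tr(\sigma P_\omega P_{\omega'}),\qquad
C_j=\begin{cases}\mu_\ell v_\ell v_\ell^T&\text{if }\beta_j=\ell\neq0,\\[2pt]
v_0v_0^T-\sum_{\ell\neq0}\mu_\ell v_\ell v_\ell^T&\text{if }\beta_j=0.\end{cases}
\end{equation}
The diagonal entry of $C_j$ at a link $\ell'\neq\beta_j$ is zero. This is immediate in the first case, and in the second the entry is $\mu_{\ell'}^2-\mu_{\ell'}^2$. Hence only pairs with $\omega\cap\omega'\subseteq\beta$ contribute to~\eqref{eq:kernel}.

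Let $S_\beta$ consist of $S$ and the links in $\beta$, with orthonormal basis $\{\ket x\}$. Write a purification of $\sigma$ as $\sum_x\ket x\otimes\ket{\psi_x}$, and write operators in blocks as $Y=\sum_{x,y}\ket x\bra y\otimes Y_{xy}$. Compare the two bilinear forms
\begin{equation}
\tr(\sigma YY')=\sum_{x,y,z}\bra{\psi_x}Y_{xy}Y'_{yz}\ket{\psi_z},\qquad
{\cal B}(Y,Y'):=\sum_{x,y,z}\bra{\psi_x}Y'_{yz}Y_{xy}\ket{\psi_z}.
\end{equation}
If $\omega\cap\omega'\subseteq\beta$, the blocks of $P_\omega$ and $P_{\omega'}$ act on disjoint sets of links and commute. The two forms thus agree on every pair that contributes to~\eqref{eq:kernel}. Substituting ${\cal B}$ there and undoing the expansion, we get
\begin{equation}
\label{eq:swap}
g_\beta=\sum_{\alpha\supseteq\beta}(-1)^{|\alpha|-|\beta|}\lambda_\alpha\,{\cal B}(\hat P_\alpha,\hat P_\alpha).
\end{equation}
For Hermitian $Y$ we have $Y_{yz}^\dagger=Y_{zy}$, and the Cauchy--Schwarz inequality gives
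\begin{equation}
\label{eq:cs}
|{\cal B}(Y,Y)|=\Big|\sum_{x,y,z}\langle Y_{zy}\psi_x|Y_{xy}\psi_z\rangle\Big|
\leq\sum_{x,y,z}\|Y_{xy}\psi_z\|^2=\tr\big[(\one^{S_\beta}\otimes\tr_{S_\beta}\sigma)\,Y^2\big].
\end{equation}

The noise step of the link channel is needed at this point. With probability $\eta^{|\beta|}$ it replaces every link in $\beta$, so $\sigma'\geq\eta^{|\beta|}\,\pi^\beta\otimes\tr_{S_\beta}\sigma$. These links have total dimension $2^{Lw(\beta)}$, and $|\beta|\leq w(\beta)\leq W-1$. Therefore
\begin{equation}
\one^{S_\beta}\otimes\tr_{S_\beta}\sigma\leq(2^L/\eta)^{W-1}\,\one^S\otimes\sigma' .
\end{equation}
With~\eqref{eq:cs} this gives $|{\cal B}(\hat P_\alpha,\hat P_\alpha)|\leq(2^L/\eta)^{W-1}q'_\alpha$. Now sum~\eqref{eq:swap} over the light sets. Each $\alpha$ has $2^{|\alpha|}$ subsets, and $2^{|\alpha|}\lambda_\alpha\leq\mu_0^{|\alpha|}$ because $2\mu_\ell\leq\mu_0$ for every link $\ell$. The second inequality in~\eqref{eq:bessel} yields
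\begin{equation}
\label{eq:light}
\sum_{w(\beta)<W}|g_\beta|\leq(2^L/\eta)^{W-1}\sum_\alpha2^{|\alpha|}\lambda_\alpha q'_\alpha\leq\xi\,(2^L/\eta)^{W-1}.
\end{equation}

Adding~\eqref{eq:heavy} and~\eqref{eq:light}, we obtain
\begin{equation}
a^2\leq q_\emptyset\leq h_Wa+\xi\,(2^L/\eta)^{W-1}.
\end{equation}
Solving this quadratic inequality for $a$ gives~\eqref{eq:ekr}.

\end{document}
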